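# Feature Importance Faithfulness for Tree Models in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared prediction gap measures how far a prediction moves when chosen features are randomly perturbed. For a tree ensemble with $n$ nodes and $d$ features, Gajewski, Karczmarz, Rapicki and Sankowski compute one gap exactly in $O(n^2)$ time. Their faithfulness metric $\mathrm{PGI}^2$ averages $d$ gaps and takes $O(n^2d)$ time.

We compute all $d$ gaps exactly in $O(n^2)$ total time, and estimate them within a factor $1\pm\varepsilon$ in $\tilde O(n/\varepsilon^2)$ total time, at any depth and for any number of features. The relative guarantee covers every gap that is at least $2^{-\mathrm{polylog}\,n}$ times the largest squared leaf value. It covers all gaps if each path bounds only polylogarithmically many features from both sides. With no assumption at all, one gap can be estimated in $\tilde O(n^{5/3}\varepsilon^{-4/3})$ time. Under the Orthogonal Vectors conjecture, no exact algorithm is truly subquadratic.

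## 1 Introduction

A feature ranking is a useful explanation of a prediction only if the model depends on the features ranked highest. A common test of this property, known as *faithfulness*, adds noise to those features and records the change in the output. The PGI metric of the OpenXAI benchmark (Agarwal et al. 2022) is of this kind.

Gajewski et al. (2025) introduced a squared variant. Let $f$ be a model, $x\in\mathbb R^d$ an input, and $x'$ the result of adding independent noise to the features in $S$. For a ranking $\pi$, they define
$$\mathrm{PG}^2(x,S)=\mathbb E\big[(f(x')-f(x))^2\big],\qquad \mathrm{PGI}^2(x,\pi)=\frac1d\sum_{k=1}^d\mathrm{PG}^2(x,\pi[1..k]).$$
Their main theorem evaluates one gap of an $n$-node tree ensemble in $O(n^2)$ time by visiting all pairs of leaves. This gives $O(n^2d)$ time for $\mathrm{PGI}^2$, and $O(n^2d^2)$ time for their greedy feature ranking.

The known ways of avoiding leaf pairs have other costs. Monte Carlo sampling needs $\Omega(1/p)$ samples if the prediction changes with probability $p$, and $p$ can be exponentially small in the depth. For a related quadratic quantity, Guha (2026) uses a table of feature subsets, whose size can also be exponential in the depth.

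One can instead view the ensemble as a tensor of order $d$ and sketch it (Pham and Pagh 2013; Rakhshan and Rabusseau 2020). The best general guarantees need a sketch size linear in the order (Ahle et al. 2020; Cazeaux et al. 2026). This leads to time about $nd/\varepsilon^2$, which is quadratic again for large $d$. Bhattacharyya et al. (2026) also compress one coordinate at a time, obtaining polynomial-time relative estimates of the total variation distance between mixtures of product distributions.

We ask whether faithfulness can be measured, with a relative error guarantee, in roughly the time needed to read the model.

### 1.1 Our Contribution

**Exact Computation.** All $d$ gaps along a ranking can be computed in $O(n^2)$ total time (Theorem 1). Every set is a prefix of some ranking, so this contains the theorem of Gajewski et al. It saves a factor $d$ for both $\mathrm{PGI}^2$ and the greedy ranking. The exponent 2 is optimal under the Orthogonal Vectors conjecture, even for one gap (Theorem 4).

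**Near-Linear Estimation.** Our main result is Theorem 2. Let $Y$ be the largest absolute leaf value. For any $b$, it estimates each of the $d$ gaps $P$ with error at most $\varepsilon P+2^{-b}Y^2$, in total time
$$O\big(\varepsilon^{-2}\,n\log^2 n\,(\min\{R,b\}+\log n)^3\big).$$
Here $R$ is the largest number of features that one root-leaf path bounds from both sides. The additive term disappears when $R\le b$. For example, if features are binary or no path tests a feature twice, we obtain purely relative error in $O(\varepsilon^{-2}n\log^5n)$ time, however deep the trees are and however strongly they cancel.

If $R$ is large and the gap is also extremely small, we do not reach near-linear time. For that case, Theorem 3 gives purely relative error in $\tilde O(n^{5/3}\varepsilon^{-4/3})$ time on every ensemble. We know of no earlier truly subquadratic bound for arbitrary ensembles, even for constant $\varepsilon$.

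**Technique.** We build a random linear sketch in which every half-line acts as an exact multiple of an isometry. The analysis then chooses a basis for each feature adaptively. One basis vector adds no variance, and each of the others eliminates a constant fraction of the leaves. For $R=0$, variance is therefore incurred $O(\log n)$ times instead of $d$ times. The algorithm never needs to find these bases.

Several ingredients are borrowed. Quaternions were used to reduce variance in permanent estimation by Chien, Rasmussen and Sinclair (2003), and Hadamard mixing is due to Ailon and Chazelle (2009). Our moment induction follows the proof of Bonami's lemma (see O'Donnell 2014). Elimination arguments of a similar kind appear for decision trees (Ehrenfeucht and Haussler 1989) and mixtures of subcubes (Chen and Moitra 2019).

## 2 Preliminaries

As in Gajewski et al., operations on reals have unit cost. The randomized algorithms also use square roots and fair coins. Logarithms are binary by default, and $\tilde O$ hides polylogarithmic factors.

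**Tree Models.** An inner node tests whether $x_q<t$ and branches left if so. A leaf $v$ holds a value $y_v$. The model $f$ is the sum of the outputs $f_{\mathcal T}$ of its trees. We write $n$ for the total number of nodes, $\mathcal L$ for the set of leaves, and $Y=\max_v|y_v|$.

For a set $J$ of features, $n_J$ counts the nodes that test a feature in $J$. We assume every feature is tested somewhere, so $d\le n$. Other features affect no gap and can be removed in $O(n+d)$ time.

**Perturbations.** A perturbed feature equals $x_q+\delta_q$. The $\delta_q$ are independent, and $F_q(t)=\Pr[\delta_q<t]$ can be evaluated in constant time. Rename the features so that $\pi$ is the identity, and put $P_k=\mathrm{PG}^2(x,[k])$.

Replace each test $x_q+\delta_q<t$ by $u_q<F_q(t-x_q)$, where the $u_q$ are independent and uniform on $[0,1)$. For each $q$, both families of events are nested and have the same probabilities. Hence the joint law of the test outcomes is unchanged.

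The tests of feature $q$ on the path to a leaf $v$ now define a possibly empty interval $I_{v,q}\subseteq[0,1)$. Let $c_{v,q}\in\{0,1\}$ indicate whether the unperturbed value $x_q$ follows the path at all these tests. Put $w_v=y_v-f_{\mathcal T}(x)$, where $\mathcal T$ is the tree containing $v$. Each tree reaches exactly one leaf, so
$$P_k=\|h_k\|^2,\qquad h_k=\sum_{v\in\mathcal L}w_v\Big(\prod_{q>k}c_{v,q}\Big)\,\mathbf 1_{I_{v,1}}\otimes\dots\otimes\mathbf 1_{I_{v,k}},\tag{1}$$
with the norm of $L^2([0,1)^k)$.

An interval is *anchored* if it is empty or has the form $[0,r)$ or $[l,1)$. Formally, $R$ is the maximum over leaves $v$ of the number of non-anchored intervals $I_{v,q}$. It is at most half the depth and is found in one traversal.

## 3 Computing All Gaps Exactly

We first solve a summation problem that serves both the exact algorithm and the estimator.

Let $p\in\{1,2\}$. Suppose every tuple $\omega\in\mathcal L^p$ has a weight $w(\omega)$ and, for each feature $q$, a scalar $c_q(\omega)$ and real $\rho\times\rho$ matrices $A_q(\omega),B_q(\omega)$. We require that the last three depend only on the pairs $(I_{v,q},c_{v,q})$ for $v$ in $\omega$, and are computable from them in $O(\rho^3)$ time. We want, for all $k\in[d]$,
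$$G_k=\sum_\omega w(\omega)\Big(\prod_{q>k}c_q(\omega)\Big)B_k(\omega)A_{k-1}(\omega)\cdots A_1(\omega).\tag{2}$$

List the leaves from left to right, one tree after another. The leaves below an inner node form a segment. Let the node make three cuts: at the two ends of this segment and between its subtrees.

The nodes testing features of a set $J$ cut the list into at most $3n_J+1$ pieces, called *$J$-runs*. Leaves in the same $J$-run lie below the same such nodes, and on the same side of each. They therefore share $(I_{v,q},c_{v,q})$ for all $q\in J$. One depth-first traversal, maintaining the current interval and bit of each feature, lists the runs of all single features and their data in $O(n)$ time.

A *$J$-block* is a Cartesian product of $p$ $J$-runs. For a range $J=\{i,\dots,j\}$, the products $A_J=A_j\cdots A_i$ and $c_J=c_j\cdots c_i$ are constant on each $J$-block $K$. Define also
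$$M_J(K)=\sum_{\omega\in K}w(\omega)\Big(\prod_{q>j}c_q(\omega)\Big)A_{i-1}(\omega)\cdots A_1(\omega).$$

Split $J$ into a lower range $J'$ and an upper range $J''$. Each $J$-block lies in one $J'$-block and one $J''$-block, which we locate by merging the lists of cuts. Going up, we use $A_J=A_{J''}A_{J'}$ and $c_J=c_{J''}c_{J'}$. Going down, we use
$$M_{J'}(K')=\sum_{K\subseteq K'}c_{J''}(K)M_J(K),\qquad M_{J''}(K'')=\sum_{K\subseteq K''}A_{J'}(K)M_J(K).$$
At the top, $M_{[d]}(K)$ is the total weight of $K$ times the identity. At the bottom, $G_k=\sum_KB_k(K)M_{\{k\}}(K)$. Such two-pass schemes are familiar from reverse-mode differentiation, and Guha (2026) bisects the features of each leaf pair similarly. Here the saving comes from processing a whole block at once.

A split of $J$ costs $O(\rho^3n_J^p)$. Choose $k\in J$ so that the features before $k$, and those after $k$, each account for at most $n_J/2$ nodes. At most two splits separate these two parts and $\{k\}$, and we recurse on the two parts. After $s$ rounds, the ranges still to be split are disjoint and have $n_J\le n/2^s$. The next round thus costs $O(\rho^3n(n/2^s)^{p-1})$. Summing over the $O(\log n)$ rounds proves the following.

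**Lemma 1.** *All of $G_1,\dots,G_d$ can be computed in $O(\rho^3n\log n)$ time if $p=1$, and in $O(\rho^3n^2)$ time if $p=2$.*

Now take $p=2$, $\rho=1$, and
$$w(u,v)=w_uw_v,\qquad c_q(u,v)=c_{u,q}c_{v,q},\qquad A_q(u,v)=B_q(u,v)=|I_{u,q}\cap I_{v,q}|.$$
Expanding the square in (1) gives $G_k=P_k$.

A step of the greedy ranking needs $\mathrm{PG}^2(x,S\cup\{k\})$ for all $k\notin S$. Put the features of $S$ first, and change $A_q$ to $c_q$ for $q\notin S$. The required values are then the $G_k$ with $k\notin S$.

**Theorem 1.** *For any tree ensemble with $n$ nodes, any $x$ and any ranking $\pi$, all gaps $\mathrm{PG}^2(x,\pi[1..k])$, and hence $\mathrm{PGI}^2(x,\pi)$, can be computed exactly and deterministically in $O(n^2)$ total time. The greedy $\mathrm{PG}^2$ ranking can be computed in $O(n^2d)$ time.*

## 4 Estimating All Gaps in Near-Linear Time

We now replace each interval by a small random matrix, so that Lemma 1 applies with $p=1$.

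We need one standard moment bound. Let $N_0$ be a fixed Euclidean vector and $N_i=N_{i-1}+\sigma_i\Delta_i$. Here the $\sigma_i$ are independent fair signs, and $\Delta_i$ depends only on earlier signs and has nonrandom length. With $\nu_i=|N_0|^2+\sum_{j\le i}|\Delta_j|^2$,
$$\mathbb E|N_i|^2=\nu_i,\qquad \mathbb E|N_i|^4\le3\nu_i^2.\tag{3}$$
Both follow by induction on $i$. For the second, averaging over $\sigma_i$ gives $\mathbb E|N_i|^4\le\mathbb E|N_{i-1}|^4+6\nu_{i-1}|\Delta_i|^2+|\Delta_i|^4$.

### 4.1 Sketching One Feature

Fix $q$, and let $t_1<\dots<t_\ell$ be its distinct transformed thresholds in $(0,1)$. Let $V_q$ be the $(\ell+1)$-dimensional space of step functions on $[0,1)$ with these breakpoints. Put $\gamma_0=0$, $\tau_0=0$, and
$$\gamma_i=\frac{\mathbf 1_{[0,t_i)}-t_i}{1-t_i},\qquad\tau_i=\frac{t_i}{1-t_i}.$$
Each $\gamma_i$ has mean zero, and $\langle\gamma_i,\gamma_j\rangle=\tau_i$ for $i\le j$. Hence $\chi_0=1$ and the functions $\chi_i=(\gamma_i-\gamma_{i-1})/\sqrt{\tau_i-\tau_{i-1}}$ form an orthonormal basis of $V_q$.

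Let $\mathbb H\cong\mathbb R^4$ be the quaternions. Their product is bilinear over $\mathbb R$ and satisfies $|zz'|=|z||z'|$. We run a random walk in the plane spanned by $\mathbf i$ and $\mathbf j$, starting from $Q_0=0$. At step $i$, choose by a fixed rule a unit vector of this plane orthogonal to $Q_{i-1}$. Multiply it by a fresh fair sign to obtain $\zeta_i$, and set
$$Q_i=Q_{i-1}+\sqrt{\tau_i-\tau_{i-1}}\,\zeta_i.$$
By orthogonality, $|Q_i|^2=\tau_i$ always.

Let $\zeta_0=1$, and let $W:V_q\to\mathbb H$ be the real-linear map with $W(\chi_i)=\zeta_i$. Then $W(\gamma_i)=Q_i$, so
$$W(\mathbf 1_{[0,t_i)})=t_i+(1-t_i)Q_i,\qquad W(\mathbf 1_{[t_i,1)})=(1-t_i)(1-Q_i).$$
As $Q_i$ is orthogonal to $1$, the squared lengths of these values are $t_i$ and $1-t_i$. Thus, for every outcome of the signs,
$$|W(\mathbf 1_I)|^2=|I|\quad\text{for each anchored }I\text{ with }\mathbf 1_I\in V_q.\tag{4}$$
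After $O(\ell)$ preprocessing, $W$ of any interval is a difference of two stored values.

Next, let $e_a\in V_q$ be orthonormal and let $z_a\in\mathbb H$ be fixed. Then $\sum_aW(e_a)z_a=\sum_i\zeta_iz_i'$, where $z_i'=\sum_a\langle e_a,\chi_i\rangle z_a$ and $\sum_i|z_i'|^2=\sum_a|z_a|^2$. The length $|\zeta_iz_i'|=|z_i'|$ is nonrandom, so (3) yields
$$\mathbb E\Big|\sum_aW(e_a)z_a\Big|^2=\sum_a|z_a|^2,\qquad \mathbb E\Big|\sum_aW(e_a)z_a\Big|^4\le3\Big(\sum_a|z_a|^2\Big)^2.\tag{5}$$

### 4.2 Combining the Features

Let $m$ be a power of two, and let $H$ be the orthogonal $m\times m$ Hadamard matrix, with entries $\pm m^{-1/2}$. For each feature $q$, draw $m$ copies $W_{q,1},\dots,W_{q,m}$ of the map above and a diagonal matrix $\Sigma_q$ of fair signs, all independently. For $\phi\in V_q$, put
$$L_q(\phi)=\mathrm{diag}\big(W_{q,1}(\phi),\dots,W_{q,m}(\phi)\big)\,H\,\Sigma_q .$$
This acts on $\mathbb H^m$ from the left, so it is a real $4m\times4m$ matrix depending linearly on $\phi$. Fix a unit vector $\xi\in\mathbb H^m$. Our sketch is the linear map $\Psi_k:V_1\otimes\dots\otimes V_k\to\mathbb H^m$ given by
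$$\Psi_k(\phi_1\otimes\dots\otimes\phi_k)=L_k(\phi_k)\cdots L_1(\phi_1)\,\xi,$$
with $\Psi_0(c)=c\xi$ for a constant $c$.

Call an orthonormal basis $e_0,\dots,e_\ell$ of $V_q$ *admissible* if $e_0=\mathbf 1_I/\sqrt{|I|}$ for a nonempty anchored interval $I$. The next lemma shows that the direction $e_0$ causes no loss.

**Lemma 2.** *Let $(e_a)$ be an admissible basis of $V_q$, and fix $s_0,\dots,s_\ell\in\mathbb H^m$. Put $X=\|s_0\|^2$, $Z=\sum_{a\ge1}\|s_a\|^2$ and $T=\|\sum_aL_q(e_a)s_a\|^2$. Then*
$$\mathbb E\,T=X+Z,\qquad \mathbb E\,T^2\le\big(X+(1+12/m)Z\big)^2.$$

*Proof.* Condition on $\Sigma_q$. Let $z_{a,j}$ be coordinate $j$ of $H\Sigma_qs_a$, and put $X_j=|z_{0,j}|^2$ and $Z_j=\sum_{a\ge1}|z_{a,j}|^2$. Since $H\Sigma_q$ is orthogonal, $\sum_jX_j=X$ and $\sum_jZ_j=Z$.

The variable $T$ is a sum of independent terms $T_j=|\alpha_j+\beta_j|^2$, where
$$\alpha_j=W_{q,j}(e_0)z_{0,j},\qquad\beta_j=\sum_{a\ge1}W_{q,j}(e_a)z_{a,j}.$$
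By (5), $T_j$ has mean $X_j+Z_j$, which proves the first claim. By (4), $|\alpha_j|^2=X_j$ always. Therefore
$$(T_j-X_j)^2=\big(2\langle\alpha_j,\beta_j\rangle+|\beta_j|^2\big)^2\le8X_j|\beta_j|^2+2|\beta_j|^4.$$
Applying (5) to $\beta_j$ bounds the variance of $T_j$ by $8X_jZ_j+6Z_j^2$. Hence
$$\mathbb E[T^2\mid\Sigma_q]\le(X+Z)^2+\sum_j(8X_jZ_j+6Z_j^2).$$

Now average over $\Sigma_q$. By (3), $(\mathbb E|z_{a,j}|^4)^{1/2}\le\sqrt3\,\|s_a\|^2/m$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb EZ_j^2\le3Z^2/m^2$ and $\mathbb E[X_jZ_j]\le3XZ/m^2$. So
$$\mathbb E\,T^2\le(X+Z)^2+\frac{24XZ+18Z^2}{m}\le\Big(X+Z+\frac{12Z}m\Big)^2.\qquad\square$$

We define, by induction on $k$, when $g\in V_1\otimes\dots\otimes V_k$ has *adaptive degree at most $\kappa$*, for real $\kappa$.

- For $k=0$, this means that $g=0$ or $\kappa\ge0$.
- For $k\ge1$, it means that $g=\sum_ag_a\otimes e_a$ for some admissible basis of $V_k$, where $g_0$ has adaptive degree at most $\kappa$ and every other $g_a$ has adaptive degree at most $\kappa-1$.

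Different $g_a$ may use different bases for the remaining features. The property is monotone in $\kappa$, and the zero function has it for all $\kappa$.

**Lemma 3.** *Every $g$ satisfies $\mathbb E\|\Psi_kg\|^2=\|g\|^2$. If $g$ has adaptive degree at most $\kappa$, then*
$$\big(\mathbb E\|\Psi_kg\|^4\big)^{1/2}\le(1+12/m)^\kappa\|g\|^2.$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$ we have $\Psi_kg=\sum_aL_k(e_a)\Psi_{k-1}g_a$ and $\|g\|^2=\sum_a\|g_a\|^2$. Condition on $\Psi_{k-1}$ and apply Lemma 2 with $s_a=\Psi_{k-1}g_a$. The first claim follows by induction, using any admissible basis.

For the second, use the basis from the definition and put $\lambda=1+12/m$. By Minkowski's inequality and induction,
$$\big(\mathbb E\|\Psi_kg\|^4\big)^{1/2}\le\big(\mathbb E(X+\lambda Z)^2\big)^{1/2}\le\lambda^\kappa\|g_0\|^2+\lambda\sum_{a\ge1}\lambda^{\kappa-1}\|g_a\|^2=\lambda^\kappa\|g\|^2.\qquad\square$$

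### 4.3 The Adaptive Degree of a Tree Ensemble

The following bound does not depend on the leaf values or on the number of features.

**Lemma 4.** *Each $h_k$ has adaptive degree at most $4(R+\log n)$.*

*Proof.* Let $R_{v,k}$ count the non-anchored intervals among $I_{v,1},\dots,I_{v,k}$. Consider any real linear combination $g$ of the boxes $\mathbf 1_{I_{v,1}}\otimes\dots\otimes\mathbf 1_{I_{v,k}}$, with $v$ ranging over a nonempty set of leaves. Give $v$ the mass $2^{R_{v,k}}$, and let $\Phi$ be the total mass. We show by induction on $k$ that $g$ has adaptive degree at most $\log_{6/5}\Phi$. This suffices because $\Phi\le n2^R$ and $(6/5)^4>2$.

For $k=0$, use $\Phi\ge1$. Let $k\ge1$, and discard the leaves whose interval $I_{v,k}$ is empty. If none remain, then $g=0$.

In any orthonormal basis of $V_k$, the function $g_a$ is a combination of the $(k-1)$-dimensional boxes of those leaves for which $\langle\mathbf 1_{I_{v,k}},e_a\rangle\ne0$. Let $\Phi_a$ be the sum of $2^{R_{v,k-1}}$ over these leaves. Clearly $\Phi_0\le\Phi$. It remains to find an admissible basis with $\Phi_a\le5\Phi/6$ for all $a\ge1$. At least one of three cases holds.

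1. *Leaves with non-anchored $I_{v,k}$ have mass at least $\Phi/3$.* Their masses halve on passing from $k$ to $k-1$, so every admissible basis works.

2. *Leaves with $I_{v,k}=[0,r_v)$ have mass at least $\Phi/3$.* Choose a weighted median $t$ among their endpoints $r_v$. Then the leaves with $r_v\le t$ have mass at least $\Phi/6$, and so do those with $r_v\ge t$.

   Take $e_0=\mathbf 1_{[0,t)}/\sqrt t$. Complete it to an orthonormal basis using functions supported on $[t,1)$ and mean-zero functions supported on $[0,t)$. The former are orthogonal to $\mathbf 1_{[0,r_v)}$ whenever $r_v\le t$, and the latter whenever $r_v\ge t$. So each $e_a$ with $a\ge1$ eliminates mass at least $\Phi/6$.

3. *Leaves with $I_{v,k}=[l_v,1)$ have mass at least $\Phi/3$.* This is the mirror image of case 2. $\square$

When $R$ is large, we discard an exponentially small part of $h_k$ in the analysis.

**Lemma 5.** *For every $\kappa\ge0$, there is an orthogonal decomposition $h_k=g+g'$ in which $g$ has adaptive degree at most $\kappa$ and $\|g'\|^2\le4n^2Y^22^{-\kappa}$.*

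*Proof.* Use the product of the bases $(\chi_i)$. The degree of a basis element is its number of factors other than $\chi_0$. Let $g$ be the projection of $h_k$ onto the elements of degree at most $\kappa$. The bases $(\chi_i)$ are admissible, so $g$ has adaptive degree at most $\kappa$.

For the indicator $\phi$ of a box with side lengths $p_1,\dots,p_k$, summing over the basis elements $\chi$ gives
$$\sum_\chi2^{\deg\chi}\langle\phi,\chi\rangle^2=\prod_q\big(p_q^2+2(p_q-p_q^2)\big)=\prod_q\big(1-(1-p_q)^2\big)\le1.$$
So the part of $\phi$ of degree above $\kappa$ has norm at most $2^{-\kappa/2}$. The triangle inequality and $\sum_v|w_v|\le2nY$ finish the proof. $\square$

### 4.4 The Estimator

Apply Lemma 1 with $p=1$, $\rho=4m$, $w(v)=w_v$, $c_q(v)=c_{v,q}$ and $A_q(v)=B_q(v)=L_q(\mathbf 1_{I_{v,q}})$. By (1) and (2), $G_k\xi=\Psi_kh_k$. One draw of the sketch therefore yields all $d$ vectors $\Psi_kh_k$ in $O(m^3n\log n)$ time, including the sorting of thresholds. Algorithm 1 takes a median of means of their squared lengths.

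> **Algorithm 1.** Estimating $P_1,\dots,P_d$, given $\varepsilon\in(0,1)$ and $b\ge0$.
>
> 1. If $\varepsilon<1/n$, return the exact values from Theorem 1.
> 2. If $R\le b$, set $\kappa=4(R+\log n)$. Otherwise set $\kappa=b+\log(164n^2/\varepsilon)$.
> 3. Let $m$ be the least power of two with $m\ge12\kappa$, and let $N=\lceil896/\varepsilon^2\rceil$.
> 4. Perform $\Theta(\log n)$ independent rounds. In each, draw $N$ independent sketches and record, for every $k$, the average of $\|\Psi_kh_k\|^2$.
> 5. For every $k$, return the median $\widehat P_k$ of its recorded averages.

Fix $k$ and one round. Let $\|\phi\|_*^2$ be the average of $\|\Psi_k\phi\|^2$ over its $N$ sketches. This defines a Euclidean seminorm.

If $R\le b$, put $g=h_k$, $g'=0$ and $\eta=0$. Otherwise take $g,g'$ from Lemma 5 and put $\eta=4n^2Y^22^{-\kappa}$. In both cases $g$ has adaptive degree at most $\kappa$, and $0\le P_k-\|g\|^2=\|g'\|^2\le\eta$.

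By Lemma 3, $\|\Psi_kg\|^2$ has variance at most $(e^2-1)\|g\|^4\le7\|g\|^4$. By the inequalities of Chebyshev and Markov, respectively, each of
$$\big|\|g\|_*^2-\|g\|^2\big|\le\tfrac\varepsilon4\|g\|^2,\qquad\|g'\|_*^2\le8\eta$$
fails with probability at most $1/8$. When both hold,
$$\big|\|h_k\|_*^2-\|g\|_*^2\big|\le2\|g\|_*\|g'\|_*+\|g'\|_*^2\le\tfrac\varepsilon4\|g\|_*^2+\tfrac5\varepsilon\|g'\|_*^2\le\tfrac\varepsilon2\|g\|^2+\tfrac{40\eta}\varepsilon.$$
Thus, with probability at least $3/4$, the recorded average is within $\varepsilon P_k+41\eta/\varepsilon$ of $P_k$. The last term is zero if $R\le b$, and equals $2^{-b}Y^2$ otherwise.

By Hoeffding's inequality, $\Theta(\log n)$ rounds make the median fail with probability at most $n^{-2}$. A union bound covers all $d\le n$ prefixes.

For the running time, step 1 costs $O(n^2)=O(n/\varepsilon^2)$ when it applies. Otherwise $m=O(\min\{R,b\}+\log n)$, and we draw $O(\varepsilon^{-2}\log n)$ sketches. We have proved our main result.

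**Theorem 2.** *Let $f$ be any tree ensemble with $n$ nodes, with arbitrary independent perturbations. Given $x$, $\pi$, $\varepsilon\in(0,1)$ and $b\ge0$, Algorithm 1 runs in time*
$$O\big(\varepsilon^{-2}\,n\log^2n\,(\min\{R,b\}+\log n)^3\big).$$
*With probability at least $1-1/n$, simultaneously for all $k\in[d]$,*
$$\big|\widehat P_k-\mathrm{PG}^2(x,\pi[1..k])\big|\le\varepsilon\,\mathrm{PG}^2(x,\pi[1..k])+2^{-b}Y^2.$$
*If $R\le b$, the bound holds without the term $2^{-b}Y^2$. The average of the $\widehat P_k$ estimates $\mathrm{PGI}^2(x,\pi)$ with the same guarantee.*

## 5 Purely Relative Error for Every Ensemble

To remove the dependence on both $R$ and $b$, we merge rarely tested features exactly. This lowers the order of the tensor enough for a general sketch to be fast.

We use the following result of Ahle et al. (2020, Theorem 1(2) and Section 3). For $p$ a power of two and $m\ge Cp/\varepsilon^2$, with $C$ an absolute constant, there is a random linear map $\Pi$ from order-$p$ tensors to $\mathbb R^m$ such that every fixed $z$ satisfies
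$$\Pr\Big[\big|\|\Pi z\|^2-\|z\|^2\big|\le\varepsilon\|z\|^2\Big]\ge9/10.$$
On $a_1\otimes\dots\otimes a_p$, the map is evaluated along a complete binary tree. Leaf $j$ applies a CountSketch to $a_j$, adding each coordinate with a random sign to one of $m$ buckets. Each inner node combines the vectors of its children by TensorSketch in $O(m\log m)$ time.

Fix $k$. We may assume $\varepsilon\ge n^{-1/4}$, since otherwise Theorem 1 meets the bound below. Let $\theta=\lceil(n/\varepsilon^2)^{1/3}\rceil$.

Make each feature $q\le k$ with $n_{\{q\}}>\theta$ a group by itself. Pack the other features of $[k]$ greedily into *light* groups $J$ with $n_J\le2\theta$, all but one having $n_J>\theta$. After padding with empty groups, the number of groups is a power of two $p=O(n/\theta)$. Hence $m=O(\theta^2)$ suffices.

For each group $J$, we construct vectors $a_{v,J}$ that depend only on the $J$-run of $v$ and satisfy
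$$\langle a_{u,J},a_{v,J}\rangle=\prod_{q\in J}|I_{u,q}\cap I_{v,q}|.$$

- For a light or empty group, the right side is a Gram matrix indexed by $O(\theta)$ runs. Compute it and take its Cholesky factor, skipping zero pivots, in $O(\theta^3)$ time. Each CountSketch then costs $O(\theta+m)$.
- For a frequently tested feature $q$, use one coordinate for each cell between consecutive thresholds. It equals the square root of the cell's length if the cell lies in $I_{v,q}$, and zero otherwise. The CountSketch of this vector is a difference of two prefix sums. All runs are thus handled in $O(n_{\{q\}}m)$ time.

Regard these vectors as padded with zeros to a common dimension. By (1), the tensor
$$z=\sum_vw_v\Big(\prod_{q>k}c_{v,q}\Big)\bigotimes_Ja_{v,J}$$
has $\|z\|^2=P_k$. Its scalar coefficients are found in one traversal.

Consider a node of the sketch tree whose groups together contain the features $U$. Its vector for leaf $v$ depends only on the $U$-run of $v$, so we compute it once per run. The sets $U$ on one level are disjoint, so each level has $O(n+p)=O(n)$ runs. Summing the root vectors with their coefficients gives $\Pi z$. The total time is $O(p\theta^3+nm\log^2n)=O(n\theta^2\log^2n)$.

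**Theorem 3.** *For any tree ensemble with $n$ nodes, any $x$, any $S$ and any $\varepsilon\in(0,1)$, the gap $\mathrm{PG}^2(x,S)$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $9/10$, in $O(n^{5/3}\varepsilon^{-4/3}\log^2n)$ time.*

## 6 A Lower Bound for Exact Computation

The Orthogonal Vectors problem (see Williams 2005) gives two families $\mathcal A,\mathcal B$ of $N$ subsets of $[D]$. It asks whether some $a\in\mathcal A$ and $a'\in\mathcal B$ are disjoint. The Orthogonal Vectors conjecture says that for every $\gamma>0$ there is a $c$ such that no algorithm solves the case $D=c\log N$ in $O(N^{2-\gamma})$ time. We take it to include randomized algorithms in our machine model. The reduction below uses the usual encoding of sets as conjunctions.

Let $x=0$, and perturb all $D$ features by standard Gaussians. For $a\in\mathcal A$, build a path-shaped tree that returns $2^{|a|}$ if $x'_q\ge0$ for all $q\in a$, and zero otherwise. For $a'\in\mathcal B$, do the same with the condition $x'_q<0$.

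Each tree has mean one. The product of the trees for $a$ and $a'$ has mean one if the sets are disjoint, and zero otherwise. If $f_{\mathcal A}$ and $f_{\mathcal B}$ are the two sums of trees, then
$$\mathbb E(f_{\mathcal A}+f_{\mathcal B})^2-\mathbb Ef_{\mathcal A}^2-\mathbb Ef_{\mathcal B}^2$$
is twice the number of disjoint pairs.

For each of these three ensembles, $\mathrm{PG}^2(x,[D])=\mathbb Ef^2-2f(x)\,\mathbb Ef+f(x)^2$, and both $f(x)$ and $\mathbb Ef$ are known. Three gaps, each with error at most $1/4$, therefore determine the count.

The ensembles have $n=O(ND)$, $R=0$ and $Y\le2^D$, and their gaps are at most $4N^22^{2D}$. So it suffices to have additive error $2^{-b}Y^2$ with $b=2D+2$, or relative error $\varepsilon=2^{-2D-4}N^{-2}$. For $D=c\log N$, both $b$ and $\log(1/\varepsilon)$ are $O(\log N)$.

**Theorem 4.** *Assume the Orthogonal Vectors conjecture and let $\gamma>0$. Even for Gaussian perturbations and $R=0$, no algorithm computes $\mathrm{PG}^2(x,S)$*

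- *exactly in $O(n^{2-\gamma})$ time,*
- *with additive error $2^{-b}Y^2$ in $n^{2-\gamma}b^{O(1)}$ time, or*
- *with relative error $\varepsilon$ in $n^{2-\gamma}\log^{O(1)}(1/\varepsilon)$ time.*

## 7 Conclusion

All squared prediction gaps along a ranking can be computed exactly within the quadratic bound previously known for one gap, and this exponent is conditionally optimal. A small relative error brings the cost down to near-linear, unless the gap is extremely small and some path also bounds many features from both sides. In that remaining case we obtain the exponent $5/3$ for one gap, and whether it can be lowered to $1$ is open. Our bounds count exact arithmetic operations; we have not studied rounding errors or practical running times.
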